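# The Optimal Trade-off among Samples, Entries and Bits in Toeplitz Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relative-error Toeplitz covariance estimation when only $m$ of the $d$ entries of each Gaussian sample are read, with $k$ bits per entry. The signal has $r$ strong components whose total power is up to $\kappa$ times the noise floor, and the target is the covariance matrix of $d/4$ consecutive entries. When $r$ and $m/r$ are at least polylogarithmic, we show that the optimal number of samples for accuracy $\epsilon$ is, up to logarithmic factors,

$$
\frac{d^2}{m^2\epsilon^2}\left(1+\frac{\kappa}{4^k}+\frac{r^2}{m^2}\cdot\frac{\kappa^2}{16^k}\right).
$$

The lower bound holds for all choices of entries and quantization thresholds, even if they are adapted to earlier samples. The upper bound uses a dithered uniform quantizer and an FFT-based decoder, and needs no frequency separation. The decoder lowers the effective quantization noise from order $\Delta^2$ to order $\Delta\sigma+\Delta^2r/m$, where $\Delta$ is the quantization step and $\sigma^2$ is the noise floor. We also show that no estimator achieves this gain from triangularly dithered data once the dither is discarded.

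## I. Introduction

Receivers in radar, radio astronomy and wireless communications must often measure weak signals next to much stronger ones. Whitening, adaptive beamforming and spectrum estimation then require a covariance estimate that is accurate in the weak directions as well as the strong ones. For a stationary signal with Toeplitz covariance matrix $T$, the natural requirement is

$$
(1-\epsilon)T\preceq \hat T\preceq(1+\epsilon)T. \tag{1}
$$

The cost of meeting it has three parts:

- **Vector sample complexity (VSC):** the number $n$ of samples.
- **Entry sample complexity (ESC):** the number $m$ of entries read from each sample.
- **Resolution:** the number $k$ of bits recorded for each entry.

Xu and Yang [1] asked how these three quantities trade against each other. They observed that resolution can be reduced over a certain range at little cost. Their lower bound, however, does not depend on $k$. In fact, for the criterion $\|T-\hat T\|_2\le\epsilon\|T\|_2$, their upper bound with two bits is already within logarithmic factors of their unquantized bound.

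Resolution does matter under (1). This paper determines how much it matters, and how it can be exchanged for samples and for entries.

### A. Relations to Prior Art

The trade-off between VSC and ESC without quantization was studied by Eldar, Li, Musco and Musco [2], with further low-rank results in [3], [4]. These works use additive error, and the criterion (1) is listed as an open direction in [2].

Covariance estimation from dithered samples is developed in [5]–[7], and subspace estimation in [8]. These estimators average products of quantized entries, as does the Toeplitz estimator of [1]. Quantization then acts as additive noise with variance of order $\Delta^2$. For $T\succeq I$, the bounds of [1] give (1) once $n$ is at least of order $(\|T\|_2+\Delta^2)^2d^2/(m\epsilon)^2$.

Cheng and Chen [9] recently found the minimax operator-norm rate for one-bit sparse rulers near white noise. Their lower bound, like that of [1], is inherited from unquantized data. They leave open whether quantization causes further losses outside that regime. The effect of strong sinusoids on the detection of weak ones with few-bit converters is analyzed in [10].

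For the estimation of a *signal*, the additive noise model is known to be pessimistic. Examples are consistent reconstruction [11], [12] and estimation of a scalar mean under subtractive dither [13].

Our estimator borrows several ideas. Its rounding rule is a multilevel form of the distance adaptive quantizer of Mayekar, Suresh and Tyagi [14], who also subsample around side information. Here no side information is available, so the decoder builds it from the sample itself. It does so by iterated Fourier thresholding, in the spirit of [15]. The final averaging step is spatial smoothing [16].

### B. Our Contributions

*1) The three-way trade-off.* Theorem 10 determines the optimal VSC as a function of ESC and resolution, up to logarithmic factors. Resolution is essentially free down to $\frac12\log_2\kappa$ bits. Below that point, one bit is worth a doubling of the ESC.

*2) An estimator below the additive noise floor.* Theorem 7 applies to every positive semidefinite (PSD) Toeplitz matrix. It replaces $\Delta^2$ by a noise level determined by the eigenvalues of $T$.

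*3) Lower bounds that depend on resolution.* Theorem 8 covers arbitrary thresholds, with or without dither. To our knowledge it is the first Toeplitz lower bound in which $n$, $m$ and $k$ all appear. Theorem 9 shows that the data used in [1] are polynomially less informative under (1), whatever estimator is applied to them.

### C. Notations

Let $[d]=\{0,\dots,d-1\}$ and $d=4p$. The leading $p\times p$ block of $T$ is $T_p$, and the eigenvalues of $T$ are $\lambda_1(T)\ge\lambda_2(T)\ge\cdots$. A set in a subscript denotes a subvector or a principal submatrix. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The unitary discrete Fourier transform on $\mathbb C^d$ is $\mathcal F$, and $gx$ is the entrywise product of vectors $g$ and $x$. We put $a_q(\theta)=(e^{2\pi\mathrm ij\theta})_{j\in[q]}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

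### D. Organization

Section II collects preliminaries. Section III states the problem and constructs the estimator. Section IV gives the upper and lower bounds, and Section V combines them. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Spectral Representation of Toeplitz Matrices

By the Carathéodory–Fejér theorem, every real PSD Toeplitz matrix can be written as $T=\int a_da_d^*\,d\mu$ for a symmetric positive measure $\mu$ on $\mathbb R/\mathbb Z$. The mass of $\mu$ is $T_{0,0}$. Let $\mathcal A_i=[i/d,(i+1)/d)$ for $i\in[d]$. We use the following form of the large sieve, with Gallagher's proof [17].

**Lemma 1.** If a positive measure $\nu$ satisfies $\nu(\mathcal A_i)\le h/d$ for all $i$, then $\|\int a_da_d^*\,d\nu\|_2\le14h$.

*Proof.* Let $f=b^*a_d$ with $\|b\|_2=1$. Then

$$
\sum_i\sup_{\mathcal A_i}|f|^2\le d\int|f|^2+2\int|f||f'|\le(1+4\pi)d .
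$$

Multiplying by $h/d$ bounds $\int|f|^2d\nu$. ∎

### B. Dithered Quantization with a Prediction

Let $\mathcal Q_\Delta(x)=\Delta(\lfloor x/\Delta\rfloor+1/2)$, and let the dither $\tau$ be uniform on $[-\Delta/2,\Delta/2]$. A decoder that knows $\tau$ can form

$$
y=\mathcal Q_\Delta(x+\tau)-\tau .
$$

For every fixed $x$, the error $y-x$ is uniform on $[-\Delta/2,\Delta/2]$; see [18].

If $\Delta=2B/(2^k-1)$, then almost surely exactly $2^k-1$ of the thresholds $\Delta\mathbb Z-\tau$ lie in $(-B,B)$. Hence $k$ bits determine $y$ whenever $|x|<B$. This includes $k=1$.

Suppose that the decoder also has a prediction $u$ of $x$ that does not depend on $\tau$. We use two rules to estimate $z=x-u$ by a number $\psi$, and the variance of $\psi$ by a number $v$:

$$
\begin{aligned}
\text{plain rule:}\quad&\psi=y-u, && v=\Delta^2/12;\\
\text{predictive rule:}\quad&\psi=\Delta\,\mathrm{round}\big((y-u)/\Delta\big), && v=2\psi\,(\psi-y+u).
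\end{aligned}
$$

**Lemma 2.** Under both rules, $\mathbb E\psi=z$, $|\psi-z|\le\Delta$ and $\mathbb Ev=\operatorname{Var}\psi$. Under the predictive rule, $|v|\le\Delta|\psi|$ and $\mathbb E|v|\le\Delta|z|$.

*Proof.* The claims for the plain rule are immediate. For the predictive rule, write $y-u=z+\omega$ with $\omega$ uniform on $[-\Delta/2,\Delta/2]$. Then $\psi$ is one of the two neighbors of $z$ in $\Delta\mathbb Z$, and its mean is $z$. It never has the opposite sign to $z$, so $\mathbb E|\psi|=|z|$.

The rounding error $\omega'=\psi-z-\omega$ is also uniform on $[-\Delta/2,\Delta/2]$. Squaring $\omega=(\psi-z)-\omega'$ and taking expectations gives

$$
\operatorname{Var}\psi=2\,\mathbb E(\psi-z)\omega'=\mathbb E(2\psi\omega').
$$

Since $v=2\psi\omega'$, all claims follow. ∎

A good prediction therefore lowers the variance from order $\Delta^2$ to $\Delta|z|$. A bad prediction causes no bias.

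## III. Quantized Toeplitz Covariance Estimation in Relative Error

### A. Problem Description

Let $x^{(1)},\dots,x^{(n)}$ be independent samples from $\mathcal N(0,T)$, where $T\in\mathbb R^{d\times d}$ is PSD and Toeplitz.

**Definition 3.** Let $m\le d$ and $k\ge1$. Before each sample, an *$(n,m,k)$-scheme* chooses at most $m$ entries, and at most $2^k-1$ thresholds for each chosen entry. It observes which of the resulting intervals contains each chosen entry. Its choices may be random and may depend on earlier observations. Its output may depend on all choices and observations.

This covers fixed and random rulers, nonuniform quantizers and every dither distribution. We normalize the noise floor to one and consider the class

$$
\mathcal T(r,\kappa)=\Big\{T\text{ symmetric Toeplitz}:\ T\succeq I,\quad T_{0,0}\le\kappa,\quad \sum_{i>r}\lambda_i(T)\le2d\Big\}.
$$

Thus $r$ eigenvalues may be large, and the others form a background of constant average power. The parameter $\kappa$ is the dynamic range.

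**Problem 4.** Find the least $n$, denoted by $n^*(m,k)$, for which some $(n,m,k)$-scheme achieves

$$
(1-\epsilon)T_p\preceq\hat T\preceq(1+\epsilon)T_p \tag{2}
$$

with probability at least $2/3$, for every $T\in\mathcal T(r,\kappa)$.

As in spatial smoothing, the target block is a constant fraction of the aperture. Note that (2) also gives the precision matrix bound $\|\hat T^{-1}-T_p^{-1}\|_2\le\epsilon/(1-\epsilon)$.

### B. Unbiased Estimator

Each sample is decoded in stages. A stage uses the entries decoded so far to predict the others, and then applies Lemma 2 to a fresh group of entries.

The inputs are a power bound $P\ge T_{0,0}$ with $P>0$, a target noise level $w>0$, an effective dimension $N\ge1$ and a failure probability $\delta\in(0,1)$. Set

$$
G=\frac{nd(2+P/w)}{\delta},\qquad \Lambda=20\log G,\qquad B=\sqrt{2P\Lambda},\qquad \Delta=\frac{2B}{2^k-1}. \tag{3}
$$

Let $J$ be the least positive integer with $2^{J-1}w\ge dB^2$. One has $G\ge8$ and $J\le\Lambda\le G^2$. With a sufficiently large universal constant $C_0$, define for $1\le t\le J$

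$$
K=C_0\Lambda^3N,\qquad \alpha=K/d,\qquad A=600\Lambda,
$$

$$
w_t=2^{J-t}w,\qquad \beta_t=\Delta\sqrt{\alpha/w_t},\qquad q_t=A(\alpha+\beta_t).
$$

We assume that

$$
Jq_J\le \frac m{2d}. \tag{4}
$$

*Windows.* Put $\ell=\lfloor p/J\rfloor$ and $I_t=[t\ell,d-t\ell)\cap\mathbb Z$. Thus $I_0=[d]$ and $I_J\supset[p,3p)\cap\mathbb Z$. Let $M=\lceil\Lambda\rceil$ and $b_0=\lfloor\ell/M\rfloor+1$. Let $g_t$ be the indicator of $[(t-1)\ell,d-t\ell)\cap\mathbb Z$, convolved $M$ times with the uniform distribution on $[b_0]$. Then $0\le g_t\le1$, $g_t=1$ on $I_t$, and $g_t=0$ outside $I_{t-1}$.

*Acquisition.* For each sample, give the entries independent labels $t(j)\in\{1,\dots,J,\infty\}$ with

$$
\mathbb P\{t(j)=t\mid t(j)\ge t\}=q_t .
$$

Read the entries with finite labels, using independent dithers, to obtain the values $y_j$. The scheme gives up if more than $m$ labels are finite. By (4) and the Chernoff bound, this has probability at most $e^{-m/6}$ per sample.

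**Definition 5.** For one sample, start with the prediction $u^1=0$. For $t=1,\dots,J$, perform the following steps.

1. For each $j\in I_{t-1}$ with $t(j)=t$, compute $(\psi_j,v_j)$ from $y_j$ and $u^t_j$. Use the plain rule if $\alpha w_t\ge\Delta^2$, and the predictive rule otherwise.

2. For $j\in I_{t-1}$, set
$$
X^t_j=\begin{cases}u_j^{t(j)}+\psi_j,&t(j)<t,\\ u^t_j+\psi_j/q_t,&t(j)=t,\\ u^t_j,&t(j)>t.\end{cases}
$$

3. If $t<J$, compute $\mathcal F(g_tX^t)$ and set to zero every coefficient of modulus at most $2\sqrt{w_t}$. Invert the transform, restrict to $I_t$, and clip each entry to $[-B,B]$. The result is $u^{t+1}$.

After the last stage, put $X=X^J$ and, for $j\in I_{J-1}$,

$$
V_j=\begin{cases}v_j,&t(j)<J,\\ (1-q_J)\psi_j^2/q_J^2+v_j/q_J,&t(j)=J,\\0,&t(j)=\infty.\end{cases}
$$

With the Hankel matrix $H(X)=(X_{p+i+i'})_{i,i'\in[p]}$, define

$$
Y=\frac1pH(X)H(X)^\top-\frac1p\operatorname{diag}\Big(\sum_{i'\in[p]}V_{p+i+i'}\Big)_{i\in[p]} .
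$$

The estimator $\hat T$ is the average of $Y$ over the $n$ samples.

Computing $X$ and $V$ takes $O(Jd\log d)$ operations per sample.

We call the scheme *ideal* if it never gives up and its quantizer has unlimited range. The actual and ideal schemes agree on a sample $x$ whenever $\|x\|_\infty<B$ and at most $m$ labels are finite.

**Theorem 6.** For the ideal scheme, $\mathbb E[Y\mid x]=p^{-1}H(x)H(x)^\top$. In particular, $\mathbb E\hat T=T_p$.

*Proof.* See Appendix A. ∎

## IV. Non-asymptotic Performance Analysis

### A. Non-asymptotic Upper Bound

**Theorem 7.** Let $T$ be any PSD Toeplitz matrix with $T_{0,0}\le P$. With the parameters in (3), suppose that

$$
N\ge\max\Big\{1,\sum_i\min\Big(\frac{\lambda_i(T)}w,1\Big)\Big\},
\qquad
m\ge C\Lambda^5\Big(N+\Delta\sqrt{\frac{dN}{w}}\Big). \tag{5}
$$

Then (4) holds, and with probability at least $1-\delta$ the $k$-bit estimator satisfies

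$$
-\frac{C\Lambda^{5/2}}{\sqrt n}(T_p+wI)\preceq\hat T-T_p\preceq\frac{C\Lambda^{5/2}}{\sqrt n}(T_p+wI). \tag{6}
$$

*Proof.* See Appendix B. ∎

The bound (6) is what one would expect from complete, unquantized samples with added white noise of variance $w$. To interpret (5), let $D(w)=d^{-1}\sum_i\min(\lambda_i(T),w)$ be the reverse water-filling distortion. For $w\le\|T\|_2$, and ignoring logarithms, the condition reads

$$
w\gtrsim\frac dm\Big(D(w)+\Delta\sqrt{D(w)}\Big).
$$

For $r$ strong components above a floor $\sigma^2$, one has $D(w)\lesssim\sigma^2+rw/d$. If $m\gg r$, the condition therefore holds with

$$
w\approx\frac dm\Big(\sigma^2+\Delta\sigma+\frac rm\Delta^2\Big).
$$

The additive noise model would give $\frac dm(\sigma^2+\Delta^2)$.

### B. Non-asymptotic Lower Bounds

For the lower bounds and for Section V, assume that

$$
\kappa\ge4,\qquad 0<\epsilon\le1/4,\qquad C\log^4d\le r\le p/1000. \tag{7}
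$$

Put $s=\lfloor c_1r/\log^4d\rfloor$, where $c_1$ is a small universal constant. We take $C$ in (7) large enough that $s\ge3$.

**Theorem 8.** If $m\ge s$, then

$$
n^*(m,k)\ge\frac{c\,d^2}{m^2\epsilon^2}\max\Big\{1,\ \frac\kappa{4^k},\ \frac{s^2}{m^2}\cdot\frac{\kappa^2}{16^k}\Big\}.
$$

If $m\le s$, then $n^*(m,k)\ge c\,d^2\kappa^2/(m^2\epsilon^2)$ for every $k$.

The same argument applies to the data used in [1].

**Theorem 9.** Suppose that at most $m$ entries of each sample are observed, as $\mathcal Q_\Delta(x_j+\tau_j)$. Here the $\tau_j$ are independent, triangular on $[-\Delta,\Delta]$, and unavailable to the estimator. Then achieving (2) on $\mathcal T(r,\kappa)$ with probability $2/3$ requires

$$
n\ge \frac{c\,d^2\Delta^4}{m^2\epsilon^2}.
$$

*Proof of Theorems 8 and 9.* We hide a weak tone beneath a strong process whose even and odd entries are independent. A product identity reduces the testing problem to the Fisher information for a shift of the mean. Appendix C bounds that information for arbitrary thresholds, and Appendix D completes the proofs. ∎

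## V. The Trade-off among VSC, ESC, and Resolution

Let $L=\log(d\kappa/\epsilon)$. The notation $\tilde\Theta$ hides universal constants and fixed powers of $L$.

**Theorem 10.** Assume (7), and let $k\ge1$ and $m\le d$.

(a) If $m\ge CrL^5$, then

$$
n^*(m,k)=\tilde\Theta\left(\frac{d^2}{m^2\epsilon^2}\Big(1+\frac\kappa{4^k}+\frac{r^2}{m^2}\cdot\frac{\kappa^2}{16^k}\Big)\right). \tag{8}
$$

(b) If $CL^5\le m\le s$, then $n^*(m,k)=\tilde\Theta\big(d^2\kappa^2/(m^2\epsilon^2)\big)$, regardless of $k$.

*Proof.* The lower bounds are Theorem 8. For the upper bounds, apply Theorem 7 with $P=\kappa$, $\delta=1/3$ and $n=\lceil CL^5w^2/\epsilon^2\rceil$. For both choices of $w$ below, $w\ge1$ and $n$ is polynomial in $d\kappa/\epsilon$. Hence $\Lambda=O(L)$ and $\Delta=O(2^{-k}\sqrt{\kappa L})$. The constants in $n$ and $w$ enter $\Lambda$ only logarithmically, so they can be taken large.

In case (a), take

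$$
w=CL^{11}\frac dm\Big(1+\frac{\sqrt\kappa}{2^k}+\frac rm\cdot\frac\kappa{4^k}\Big),\qquad N=r+\frac{2d}w .
$$

Then

$$
N+\Delta\sqrt{dN/w}\le r+\frac{2d}w+\Delta\sqrt{\frac{dr}w}+\frac{2\Delta d}w .
$$

Each term on the right is at most $cm/L^5$, with $c$ as small as needed, so (5) holds.

In case (b), take $w=CL^{11}d\kappa/m$ and $N=1+d\kappa/w$. This $N$ is admissible because $\operatorname{tr}T\le d\kappa$. Moreover $N\le cm/L^5$ and $\Delta\sqrt{dN/w}\le c\sqrt{mN}/L^5$, so (5) holds again.

In both cases $T_p+wI\preceq2wT_p$, and (6) implies (2). ∎

Case (b) says that no resolution helps when too few entries are read to cancel the strong components. In case (a), formula (8) has three consequences, each up to logarithmic factors.

*The range in which resolution is free.* If $4^k\ge\kappa$, the bracket in (8) is at most $3$. Below this point, each bit removed multiplies the VSC by $4$. Once $4^k<\kappa r^2/m^2$, each further bit removed multiplies it by $16$.

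*Bits and entries are exchangeable.* Suppose that $4^k\le\kappa$. Let $Q=m2^k$, which is within a factor of two of the number of threshold comparisons per sample. Then

$$
n^*=\tilde\Theta\left(\frac{d^2}{\epsilon^2}\Big(\frac\kappa{Q^2}+\frac{r^2\kappa^2}{Q^4}\Big)\right).
$$

ESC and resolution enter only through $Q$.

*The dither should be kept.* A uniform $k$-bit quantizer that covers the signal range has $\Delta^2\gtrsim\kappa/4^k$. By Theorem 9, using triangular dither and discarding it costs a factor of at least $\min\{\kappa/4^k,\ m^2/r^2\}$ in the VSC.

Finally, we can identify the most bit-efficient design.

**Corollary 11.** Assume (7) and $d\ge CrL^5$. The least total number of bits $nmk$ needed for (2) is $\tilde\Theta(d/\epsilon^2)$. This order is attained with $m=d$ and $k=\lceil\frac12\log_2\kappa\rceil$. Every one-bit scheme needs at least $c\,d\kappa/\epsilon^2$ bits.

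*Proof.* Use (8) for the upper bound. For the lower bounds, use Theorem 8 and $m\le d$. ∎

## VI. Conclusion

We have determined the trade-off among VSC, ESC and resolution for relative-error Toeplitz covariance estimation, up to logarithmic factors. A uniform quantizer with known dither is near-optimal among all threshold quantizers, provided that each sample is decoded before products are formed.

The results have some limits. The logarithmic factors are not optimized, and Theorem 10 does not cover the window in which $m$ and $r$ agree up to such factors. The estimator targets the leading quarter of the aperture, and for $m<d$ it redraws the observed entries for each sample. Whether one fixed sparse ruler can attain (8) remains open. Converters with feedback inside a sample, and modulo converters, lie outside Definition 3.

## Appendix

### A. Proof of Theorem 6

Condition on $x$, and write $z^t=x-u^t$ on $I_{t-1}$. Order the pairs $(t,j)$ lexicographically. At step $(t,j)$, reveal whether $t(j)=t$ and, if so, reveal the dither of entry $j$. The prediction $u^t$ is known before stage $t$ begins.

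Fix $t$. For $j\in I_{t-1}$, the error $e^t_j=X^t_j-x_j$ equals $\sum_{t'\le t}\xi_{t',j}$, where

$$
\begin{aligned}
\xi_{t',j}&=\mathbb 1\{t(j)=t'\}\,(\psi_j-z_j^{t'})\qquad(t'<t),\\
\xi_{t,j}&=\mathbb 1\{t(j)=t\}\,\psi_j/q_t-\mathbb 1\{t(j)\ge t\}\,z^t_j .
\end{aligned} \tag{9}
$$

By Lemma 2 and the definition of the labels, these are martingale differences. They are therefore centered and pairwise orthogonal.

Take $t=J$. Orthogonality gives $\mathbb E[X_jX_{j'}]=x_jx_{j'}$ for $j\ne j'$. For $t'<J$, Lemma 2 gives

$$
\mathbb E\xi_{t',j}^2=\mathbb E[\mathbb 1\{t(j)=t'\}V_j].
$$

On the event $t(j)\ge J$, condition on the earlier steps, and let $\mathbb E_\tau$ denote the average over the dither. Then $\xi_{J,j}^2$ and $V_j$ both have conditional mean

$$
\mathbb E_\tau\psi_j^2/q_J-(z^J_j)^2 .
$$

Hence $\mathbb E[X_j^2-V_j]=x_j^2$.

An off-diagonal entry of $H(X)H(X)^\top$ contains only products of distinct coordinates, and a diagonal entry contains only squares. This proves the conditional identity. Each column of $H(x)$ has covariance $T_p$, which gives the second claim. ∎

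### B. Proof of Theorem 7

We use three standard inequalities.

**Lemma 12.**

(a) (Freedman [19].) If real martingale differences satisfy $|\xi_i|\le R$ and $\sum_i\mathbb E[\xi_i^2\mid\text{past}]\le\sigma^2$, then

$$
\mathbb P\Big\{\Big|\sum_i\xi_i\Big|\ge h\Big\}\le2\exp\Big(-\frac{h^2}{2\sigma^2+2Rh/3}\Big).
$$

(b) (Tropp [20].) If a $p\times p$ matrix $Z$ has centered jointly Gaussian entries, and both $\|\mathbb EZZ^\top\|_2$ and $\|\mathbb EZ^\top Z\|_2$ are at most $\sigma^2$, then $\mathbb P\{\|Z\|_2\ge h\}\le2pe^{-h^2/(2\sigma^2)}$.

(c) (Tropp [20].) If $Z_1,\dots,Z_n$ are independent centered symmetric $p\times p$ matrices of norm at most $R$, then $\mathbb P\{\|n^{-1}\sum_lZ_l\|_2\ge h\}\le2pe^{-nh^2/(8R^2)}$.

Since $dJq_J=JA(K+\Delta\sqrt{dK/w})$ and $J\le\Lambda$, condition (5) implies (4). In particular,

$$
JA\beta_J\le1/2,\qquad m\ge6\Lambda. \tag{10}
$$

Put $\Sigma=T_p+wI$. We analyze one sample of the ideal scheme and then average.

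#### 1) Properties of the signal

**Lemma 13.** One can write $x=x^H+x^L$, and choose a deterministic set $\mathcal H$ of at most $K$ Fourier frequencies, so that the following hold with probability at least $1-17Jde^{-\Lambda}$.

- (i) $\|x\|_\infty<B$ and $\|x^L\|_\infty^2\le\alpha w$.
- (ii) For all $t$, $\|\mathcal F(g_tx^L)\|_\infty\le\sqrt w/2$.
- (iii) For all $t$, $|\mathcal F(g_tx^H)|\le\sqrt w/(2d)$ outside $\mathcal H$.
- (iv) $\|\Sigma^{-1/2}H(x)\|_2^2\le Cp\Lambda^2$.

*Proof.* Put $\mu_i=d\cdot\mu(\mathcal A_i)$. Scale $\mu$ down on each arc to obtain a measure $\nu\le\mu$ with $\nu(\mathcal A_i)=\min(\mu_i,w)/d$. Its Toeplitz matrix $T_\nu$ satisfies $T_\nu\preceq T$, and $\|T_\nu\|_2\le14w$ by Lemma 1. Therefore

$$
\sum_i\min(\mu_i,w)=\operatorname{tr}T_\nu\le\sum_i\min(\lambda_i(T),14w)\le14Nw. \tag{11}
$$

Call an arc heavy if $\mu_i>w/(112\Lambda)$. By (11), there are at most $C\Lambda N$ heavy arcs. Let $\mu^H$ be the restriction of $\mu$ to the heavy arcs and their reflections, and let $\mu^L=\mu-\mu^H$. Realize $x$ as the sum of independent real Gaussian vectors $x^H$ and $x^L$ with these spectral measures.

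Every complex linear functional $Z$ of a centered Gaussian vector satisfies

$$
\mathbb P\{|Z|^2>2\Lambda\,\mathbb E|Z|^2\}\le4e^{-\Lambda}.
$$

For (i)–(iii), it is thus enough to bound variances.

By (11), each entry of $x^L$ has variance at most $14Nw/d$. Each entry of $x$ has variance at most $P$. This gives (i).

By Lemma 1, each coefficient of $\mathcal F(g_tx^L)$ has variance at most $14w/(112\Lambda)$. This gives (ii).

Let $\mathcal H$ consist of the frequencies $i/d$ within distance $2/b_0$ of a heavy arc or its reflection. Since $b_0M\ge\ell+1>p/J$, we have $d/b_0\le4JM$. Hence $|\mathcal H|\le C\Lambda^3N\le K$.

When $\theta$ is at distance at least $2/b_0$ from $\mathbb Z$, the Fourier transform of the uniform distribution on $[b_0]$ has modulus at most $1/4$. Thus $|\sum_jg_t(j)e^{2\pi\mathrm ij\theta}|\le d\,4^{-M}$. Outside $\mathcal H$, the coefficients of $\mathcal F(g_tx^H)$ therefore have variance at most

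$$
Pd\,16^{-M}\le \frac{w}{8\Lambda d^2}.
$$

This gives (iii).

For (iv), let $Z=\Sigma^{-1/2}H(x)$. Then $\mathbb EZZ^\top=p\,\Sigma^{-1/2}T_p\Sigma^{-1/2}\preceq pI$, and

$$
\mathbb EZ^\top Z=\int a_pa_p^*\,\big(a_p^*\Sigma^{-1}a_p\big)\,d\mu .
$$

Let $T^{(i)}=\int_{\mathcal A_i}a_pa_p^*\,d\mu\preceq T_p$. The measure $(a_p^*\Sigma^{-1}a_p)\,d\mu$ gives the arc $\mathcal A_i$ the mass

$$
\operatorname{tr}(\Sigma^{-1}T^{(i)})\le\operatorname{tr}\big((T^{(i)}+wI)^{-1}T^{(i)}\big)\le M+\frac1w\sum_{j>M}\lambda_j(T^{(i)}).
$$

Expand $a_p$ in a Taylor series at the left endpoint of the arc. On the arc, each phase $2\pi j\theta$ changes by at most $\pi/2$. So $a_p(\theta)$ stays within distance $\sqrt p\,(\pi/2)^M/M!\le\sqrt p\,2^{-M}$ of a fixed subspace of dimension at most $M$. The last sum is thus at most $Pp\,4^{-M}\le w$.

Lemma 1 now gives $\|\mathbb EZ^\top Z\|_2\le14d(M+1)$, and Lemma 12(b) gives (iv). A union bound completes the proof. ∎

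#### 2) Accuracy of the decoder

**Lemma 14.** Fix $x^H$ and $x^L$ satisfying (i)–(iii). With probability at least $1-6Jde^{-\Lambda}$,

$$
\|\mathcal F(g_Je^J)\|_\infty\le\sqrt w\qquad\text{and}\qquad\sum_j|V_j|\le dw .
$$

*Proof.* Consider the events

$$
\begin{aligned}
\mathcal Z_t&:\quad\|z^t\|_2^2\le64Kw_t\quad\text{and}\quad\|z^t\|_\infty\le8K\sqrt{w_t/d},\\
\mathcal E_t&:\quad\|\mathcal F(g_te^t)\|_\infty\le\sqrt{w_t}.
\end{aligned}
$$

The event $\mathcal Z_1$ holds because $z^1=x$ and $w_1\ge dB^2$.

*Step 1: $\mathcal E_t$ implies $\mathcal Z_{t+1}$.* By (ii) and $\mathcal E_t$, each coefficient of $\mathcal F(g_tX^t)$ differs from that of $\mathcal F(g_tx^H)$ by at most $\frac32\sqrt{w_t}$. By (iii), thresholding removes every coefficient outside $\mathcal H$.

Let $f$ be $\mathcal F(g_tx^H)$ minus the thresholded vector. Then $|f|\le\frac72\sqrt{w_t}$ on $\mathcal H$, and $|f|\le\sqrt w/(2d)$ elsewhere. Hence

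$$
\|f\|_1\le4K\sqrt{w_t},\qquad\|f\|_2^2\le13Kw_t .
$$

On $I_t$, the prediction error before clipping is $x^L+\mathcal F^{-1}f$. Clipping cannot increase the error in any coordinate, since $\|x\|_\infty<B$. By (i),

$$
\|z^{t+1}\|_2^2\le22Kw_t,\qquad\|z^{t+1}\|_\infty\le5K\sqrt{w_t/d}.
$$

Since $w_t=2w_{t+1}$, the event $\mathcal Z_{t+1}$ follows.

*Step 2: $\mathcal Z_1,\dots,\mathcal Z_t$ make $\mathcal E_t$ likely.* Let $\Omega_t=\sum_{j\in I_{t-1}}\mathbb E_\tau|v_j|$, where each term is computed as if $j$ had label $t$. Under $\mathcal Z_t$, Lemma 2, the Cauchy–Schwarz inequality and the choice of rule give

$$
\Omega_t\le8d\Delta\min\{\Delta,\sqrt{\alpha w_t}\}\le8d\beta_tw_t .
$$

Multiplying the first bound by $q_t=A(\alpha+\beta_t)$ gives

$$
q_t\Omega_t\le16dA\alpha\Delta^2=16dA\beta_J^2w.
$$

By (10), and because $\mathbb E_\tau\psi_j^2\le(z_j^t)^2+\mathbb E_\tau|v_j|$,

$$
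\sum_{t'<t}q_{t'}\Omega_{t'}\le\frac{4dw}A,
\qquad
\frac1{q_t}\sum_{j\in I_{t-1}}\mathbb E_\tau\psi_j^2\le\frac{64d\alpha w_t+8d\beta_tw_t}{q_t}\le\frac{64dw_t}A. \tag{12}
$$

The conditional variances of the differences in (9) therefore sum to at most $68dw_t/A$.

To bound their size, note that $\Delta\le\Delta\sqrt K=\beta_t\sqrt{dw_t}$. Every difference in (9) has modulus at most

$$
\frac{2\|z^t\|_\infty+\Delta}{q_t}\le\frac{(16\alpha+\beta_t)\sqrt{dw_t}}{q_t}\le\frac{16\sqrt{dw_t}}A .
$$

Set all differences to zero from the first stage $t'$ at which $\mathcal Z_{t'}$ fails. This rule is predictable, so the martingale property is preserved, and the bounds above now hold surely.

Apply Lemma 12(a) to the real and imaginary parts of each coefficient of $\mathcal F(g_te^t)$, with

$$
\sigma^2=68w_t/A,\qquad R=16\sqrt{w_t}/A,\qquad h=\sqrt{w_t}/2.
$$

The exponent is at least $A/600=\Lambda$. Thus

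$$
\mathbb P(\mathcal Z_1\cap\dots\cap\mathcal Z_t\cap\mathcal E_t^c)\le4de^{-\Lambda}.
$$

Together with Step 1, this shows that all $\mathcal Z_t$ and $\mathcal E_t$ hold, except with probability $4Jde^{-\Lambda}$.

*Step 3: the diagonal correction.* Use the same stopping rule. The sum $\sum_j|V_j|$ accumulates through nonnegative increments. By (12), their conditional means sum to at most

$$
\frac{68dw}A+\Omega_J\le\frac{72dw}A.
$$

In a predictive stage, $\|z^t\|_\infty\le8\sqrt{K\alpha w_t}\le8\sqrt K\Delta$. Hence, under either rule,

$$
|v_j|\le9K\Delta^2=9\beta_J^2dw,\qquad\text{so}\qquad |v_j|/q_J\le5dw/A^2 .
$$

In the last stage, $|\psi_j|/q_J\le8\sqrt{dw}/A$. Each increment is therefore at most $R=72dw/A^2$.

The centered increments have total conditional variance at most $72Rdw/A$. Lemma 12(a) with $h=dw/2$ gives $\sum_j|V_j|\le dw$, except with probability $2e^{-\Lambda}$. ∎

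#### 3) Averaging over samples

Let $W=\Sigma^{-1/2}Y\Sigma^{-1/2}$. Up to a permutation of columns, $H(e^J)$ is a submatrix of the circulant matrix generated by $g_Je^J$. On the events of Lemmas 13 and 14, we thus have $\|H(e^J)\|_2^2\le dw$, and

$$
\|W\|_2\le\frac2p\|\Sigma^{-1/2}H(x)\|_2^2+\frac{2\|H(e^J)\|_2^2}{pw}+\frac{\sum_j|V_j|}{pw}\le C\Lambda^2. \tag{13}
$$

The probability that (13) fails, or that the actual and ideal schemes disagree on the sample, is at most $25Jde^{-\Lambda}\le G^{-15}$.

We also need a crude bound that always holds. Since $q_t\ge1/d$, $|u^t_j|\le B$ and $\Delta\le2B$,

$$
\|Y\|_2\le3d^3(\|x\|_\infty+4B)^2 .
$$

Using $\mathbb E\|x\|_\infty^4\le3dP^2$, we obtain $(\mathbb E\|W\|_2^2)^{1/2}\le C\Lambda G^4$.

Let $W'$ equal $W$ when $\|W\|_2\le C\Lambda^2$ as in (13), and zero otherwise. By the Cauchy–Schwarz inequality,

$$
\|\mathbb EW'-\mathbb EW\|_2\le C\Lambda G^{4-15/2}\le C\Lambda/n .
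$$

By Lemma 12(c), the average of $n$ independent copies of $W'$ is within $C\Lambda^{5/2}/\sqrt n$ of its mean, except with probability $2pe^{-\Lambda}$. Theorem 6 gives $\mathbb EW=\Sigma^{-1/2}T_p\Sigma^{-1/2}$. Therefore (6) holds, except with probability $nG^{-15}+dG^{-20}\le\delta$. ∎

### C. Fisher Information under Arbitrary Thresholds

Let $\Gamma$ be a real PSD matrix with unit diagonal such that, for some integer $s\ge3$,

$$
\|\Gamma_E-I\|_2\le1/2\qquad\text{whenever }|E|\le s. \tag{14}
$$

**Lemma 15.** Let $x\sim\mathcal N(0,S)$ have at most $m$ coordinates, where $S=I+P\Gamma$ and $P>0$. Give coordinate $j$ a set $\Theta_j$ of fewer than $2^k$ thresholds, and put $Q=m2^k$. For $\|h\|_\infty\le1$, let $\mathcal I(t)$ be the Fisher information about $t$ in the quantization cell of $x+th$. Then, for all $t$,

$$
\mathcal I(t)\le\mathcal I_*:=\begin{cases}C\min\Big\{m,\ \dfrac Q{\sqrt P},\ \dfrac{Q^2}{sP}\Big\},&m>s,\\[2mm] 2m/P,&m\le s.\end{cases}
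$$

*Proof.* By translating the thresholds, we may take $t=0$. Discard the coordinates that have no thresholds.

Call a bounded Lipschitz vector field $U$ *admissible* if $U_j(x)=h_j$ whenever $x_j\in\Theta_j$. Such a field carries the same probability across each cell boundary as the constant field $h$.

To make this precise, put $\partial^*U=U^\top S^{-1}x-\operatorname{div}U$. For a cell $\mathcal C$, the derivative of $\mathbb P\{x+th\in\mathcal C\}$ at zero is $\mathbb E[\mathbb 1_{\mathcal C}\,\partial^*h]$. The normal component of $h-U$ vanishes on every face of $\mathcal C$. By the divergence theorem, this derivative also equals $\mathbb E[\mathbb 1_{\mathcal C}\,\partial^*U]$. Applying the Cauchy–Schwarz inequality on each cell gives

$$
\mathcal I(0)\le\mathbb E(\partial^*U)^2=\mathbb E[U^\top S^{-1}U]+\mathbb E\operatorname{tr}\big((\nabla U)^2\big). \tag{15}
$$

The equality is the standard second-moment formula for the Gaussian divergence [21, Proposition 1.3.1], after whitening. We now make three choices of $U$. Write $D_j=\operatorname{dist}(x_j,\Theta_j)$.

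#### 1) A constant field

Taking $U=h$ gives $\mathcal I(0)\le h^\top S^{-1}h\le m$.

If at most $s$ coordinates remain, then $S\succeq(P/2)I$, so $\mathcal I(0)\le2\min(m,s)/P$. This proves the case $m\le s$. It also proves the bound $CQ^2/(sP)$ when $m>s$ and at most $s$ coordinates remain, because $Q\ge s$.

#### 2) A field supported near the thresholds

Take $U_j=h_j(1-D_j)_+$. Each of the two terms in (15) is at most $\mathbb E\,\#\{j:D_j<1\}$. The density of $x_j$ is at most $(2\pi P)^{-1/2}$, so $\mathcal I(0)\le2Q/\sqrt P$.

#### 3) A field in the range of the strong component

Assume that more than $s$ coordinates remain. Let $\eta$ be the $s$-th smallest of the $D_j$. By (14), any $s$ coordinates have joint density at most $(\pi P)^{-s/2}$. Consequently, for $\vartheta>0$,

$$
\mathbb P\{\eta\le\vartheta\}\le\frac1{s!}\Big(\frac{2\vartheta Q}{\sqrt{\pi P}}\Big)^s\le\Big(\frac{4\vartheta Q}{s\sqrt P}\Big)^s,
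\qquad\text{and hence}\qquad
\mathbb E\eta^{-2}\le\frac{48Q^2}{s^2P}. \tag{16}
$$

On $\{\eta>0\}$, define

$$
\chi_j=(1-D_j/\eta)_+,\qquad\Xi=\operatorname{diag}(\chi_j),\qquad O=\Gamma-I,
$$

$$
f=(I+O\Xi)^{-1}h,\qquad U=\Gamma\,\Xi f=h-(I-\Xi)f .
$$

Fewer than $s$ of the $\chi_j$ are nonzero, so the inverse exists by (14). If $x_j\in\Theta_j$, then $\chi_j=1$, and thus $U_j=h_j$.

Let $E$ index the $s$ smallest $D_j$. Then $f_E=(I+O_E\Xi_E)^{-1}h_E$, so $\|f_E\|_2^2\le4s$. Since $\Gamma S^{-1}\Gamma\preceq\Gamma/P$,

$$
U^\top S^{-1}U\le\frac{(\Xi f)^\top\Gamma(\Xi f)}P\le\frac{6s}P .
$$

Almost everywhere, $E$ is locally constant and $U$ depends locally only on $x_E$. Hence only the $E\times E$ block of $\nabla U$ contributes to $\operatorname{tr}((\nabla U)^2)$. Differentiation gives

$$
\mathrm dU_E=\big[I+(I-\Xi_E)(I+O_E\Xi_E)^{-1}O_E\big]\,(\mathrm d\Xi_E)\,f_E .
$$

The matrix in brackets has norm at most $2$, and $\|\nabla\chi_j\|_2^2\le2/\eta^2$. Therefore

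$$
\operatorname{tr}\big((\nabla U)^2\big)\le\|(\nabla U)_E\|_F^2\le4\sum_{j\in E}f_j^2\|\nabla\chi_j\|_2^2\le\frac{32s}{\eta^2}.
$$

It remains to make $U$ globally Lipschitz. The field $h-U$ is bounded, and it is locally Lipschitz on $\{\eta>0\}$ with gradient $O(1/\eta)$. Here the implied constants may depend on all fixed parameters. Multiply $h-U$ by $\min\{1,(\eta/\vartheta-1)_+\}$. This defines an admissible field that differs from $U$ only on $\{\eta\le2\vartheta\}$, where its gradient is $O(1/\vartheta)$. By (16), that set contributes $O(\vartheta^{s-2})$ to (15).

Letting $\vartheta\to0$ and using $Q\ge s$ gives

$$
\mathcal I(0)\le\frac{6s}P+32s\,\mathbb E\eta^{-2}\le\frac{CQ^2}{sP}. \qquad∎
$$

### D. Proofs of Theorems 8 and 9

#### 1) The strong component

We use the restricted isometry theorem for bounded orthonormal systems [22, Theorem 12.31]. It implies that, if $r'\ge Cs\log^4d$, there are frequencies $\theta_1,\dots,\theta_{r'}$ for which

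$$
\Gamma'=\frac1{r'}\sum_{l=1}^{r'}a_d(\theta_l)a_d(\theta_l)^*
$$

satisfies (14). Take $r'=\lfloor r/4\rfloor$, which is large enough when $c_1$ is small. Define

$$
\Gamma_{i,j}=\operatorname{Re}(\Gamma'_{i,j})\,\mathbb 1\{i-j\text{ is even}\}.
$$

This is the average of four matrices: $\Gamma'$, its complex conjugate, and their conjugations by $\operatorname{diag}((-1)^j)$. Hence $\Gamma$ is real, PSD and Toeplitz. It has unit diagonal and rank at most $r$, and it satisfies (14).

Put $P=\kappa/2$. The even and odd entries of $x^0\sim\mathcal N(0,I+P\Gamma)$ are independent.

#### 2) Two separated hypotheses

Let $\Pi$ be the orthogonal projector onto the range of $\Gamma_p$. As $\theta$ ranges over $[0,1]$, the mean of $\|\Pi a_p(\theta)\|_2^2$ is at most $r$. The mean of $|a_p(\theta)^*a_p(\frac12-\theta)|^2$ is $p$. By Markov's inequality, some $\theta$ satisfies both

$$
\|\Pi a_p(\theta)\|_2^2\le3r,\qquad|a_p(\theta)^*a_p(\tfrac12-\theta)|^2\le3p .
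$$

Also $|a_p(\theta)^*a_p(\frac12+\theta)|\le1$. With $\gamma=8\epsilon/p$, define

$$
T^\pm_{i,j}=(I+P\Gamma)_{i,j}+\gamma\,(\pm1)^{i-j}\cos\big(2\pi\theta(i-j)\big).
$$

The last term is PSD with trace $\gamma d\le d$, so both matrices belong to $\mathcal T(r,\kappa)$.

Let $b=(I-\Pi)a_p(\theta)$. Then

$$
\Gamma_pb=0,\qquad b^*a_p(\theta)=\|b\|_2^2\ge p-3r,\qquad|b^*a_p(\tfrac12\pm\theta)|^2\le12rp .
$$

Since $r\le p/1000$, it follows that

$$
\begin{aligned}
b^*T^+_pb&\ge\|b\|_2^2+\tfrac\gamma2\|b\|_2^4\ge(1+3.9\epsilon)\|b\|_2^2,\\
b^*T^-_pb&\le\|b\|_2^2+12\gamma rp\le(1+0.1\epsilon)\|b\|_2^2 .
\end{aligned}
$$

For $\epsilon\le1/4$, we have $(1-\epsilon)(1+3.9\epsilon)>(1+\epsilon)(1+0.1\epsilon)$. No matrix $\hat T$ can therefore satisfy (2) for both hypotheses. For a successful scheme, the two laws of the full record must be at total variation distance at least $1/3$.

#### 3) The information in one sample

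For discrete distributions, put

$$
\mathrm H^2(\pi,\pi')=\sum(\sqrt\pi-\sqrt{\pi'})^2,\qquad\mathrm{LC}(\pi,\pi')=\sum\frac{(\pi-\pi')^2}{\pi+\pi'} .
$$

These satisfy $\mathrm H^2\le\mathrm{LC}\le2\mathrm H^2$.

Fix the entries and thresholds used on one sample. Let $\zeta\sim\mathcal N(0,\gamma I_2)$ be independent of $x^0$, and put

$$
h_j=\zeta_1\cos(2\pi\theta j)+\zeta_2\sin(2\pi\theta j).
$$

Then $\|h\|_\infty\le\|\zeta\|_2$. With an independent uniform sign $\varsigma$, the vector with entries $x^0_j+\varsigma(\pm1)^jh_j$ has law $\mathcal N(0,T^\pm)$.

Condition on $\zeta$. Let $\pi^{\rm e}_\pm$ and $\pi^{\rm o}_\pm$ be the laws of the quantized even and odd entries of $x^0\pm h$. The derivative in $t$ of the square root of a probability vector has norm $\sqrt{\mathcal I(t)}/2$. Integrating along the shift and applying Lemma 15 gives

$$
\mathrm{LC}(\pi^{\rm e}_+,\pi^{\rm e}_-)\le2\|\zeta\|_2^2\,\mathcal I_*,\qquad\mathrm{LC}(\pi^{\rm o}_+,\pi^{\rm o}_-)\le2\|\zeta\|_2^2\,\mathcal I_* .
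$$

The conditional laws of the observation under the two hypotheses are

$$
\pi_+=\tfrac12(\pi^{\rm e}_+\otimes\pi^{\rm o}_++\pi^{\rm e}_-\otimes\pi^{\rm o}_-),\qquad
\pi_-=\tfrac12(\pi^{\rm e}_+\otimes\pi^{\rm o}_-+\pi^{\rm e}_-\otimes\pi^{\rm o}_+).
$$

Their sum and their difference both factor:

$$
\pi_+\pm\pi_-=\tfrac12(\pi^{\rm e}_+\pm\pi^{\rm e}_-)\otimes(\pi^{\rm o}_+\pm\pi^{\rm o}_-).
$$

Consequently,

$$
\mathrm{LC}(\pi_+,\pi_-)=\tfrac12\,\mathrm{LC}(\pi^{\rm e}_+,\pi^{\rm e}_-)\,\mathrm{LC}(\pi^{\rm o}_+,\pi^{\rm o}_-)\le2\|\zeta\|_2^4\,\mathcal I_*^2 .
$$

Now average over $\zeta$, using $\mathbb E\|\zeta\|_2^4=8\gamma^2$ and the joint convexity of $\mathrm H^2$. For every choice of entries and thresholds, the Hellinger affinity $1-\mathrm H^2/2$ of the two one-sample laws is at least $1-8\gamma^2\mathcal I_*^2$.

#### 4) Adaptive schemes

Condition on the internal randomness of the scheme. Given the earlier observations, the next entries and thresholds are the same under both hypotheses. Summing over the observations in reverse order shows that the affinity of the full records is at least

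$$
(1-8\gamma^2\mathcal I_*^2)_+^n\ge1-8n\gamma^2\mathcal I_*^2 .
$$

This bound survives averaging over the internal randomness. On the other hand, total variation distance at least $1/3$ forces the affinity to be at most $\sqrt8/3$. Hence

$$
n\ge\frac c{\gamma^2\mathcal I_*^2}\ge\frac{c\,d^2}{\epsilon^2\mathcal I_*^2}. \tag{17}
$$

Substituting Lemma 15, with $P=\kappa/2$ and $Q=m2^k$, proves Theorem 8. At $m=s$, its second bound implies its first.

#### 5) Discarded triangular dither

Let $\varphi$ be the fractional part of $x/\Delta$. Given $x$, the output $\mathcal Q_\Delta(x+\tau)$ takes three consecutive values, with probabilities

$$
\frac{(1-\varphi)^2}2,\qquad\frac12+\varphi(1-\varphi),\qquad\frac{\varphi^2}2 .
$$

Each value contributes at most $2/\Delta^2$ to the Fisher information about $x$.

Fisher information is additive over independent outputs, and it is convex under mixing over $x^0$. The information for a shift with $\|h\|_\infty\le1$ is therefore at most $6m/\Delta^2$. Parts 3) and 4) apply with $\mathcal I_*=6m/\Delta^2$, and (17) proves Theorem 9. ∎

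## References

[1] H. Xu and Z. Yang, "Bit efficient Toeplitz covariance estimation," arXiv:2412.12678.

[2] Y. C. Eldar, J. Li, C. Musco, and C. Musco, "Sample efficient Toeplitz covariance estimation," in *Proc. SODA*, 2020.

[3] H. Lawrence, J. Li, C. Musco, and C. Musco, "Low-rank Toeplitz matrix estimation via random ultra-sparse rulers," arXiv:1911.08015.

[4] C. Musco and K. Sheth, "Sublinear time low-rank approximation of Toeplitz matrices," arXiv:2404.13757.

[5] S. Dirksen, J. Maly, and H. Rauhut, "Covariance estimation under one-bit quantization," *Ann. Statist.*, vol. 50, 2022.

[6] J. Chen, M. K. Ng, and D. Wang, "Quantizing heavy-tailed data in statistical estimation: (Near) minimax rates, covariate quantization, and uniform recovery," arXiv:2212.14562.

[7] J. Chen and M. K. Ng, "A parameter-free two-bit covariance estimator with improved operator norm error rate," arXiv:2308.16059.

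[8] S. Dirksen, W. Li, and J. Maly, "Subspace and DOA estimation under coarse quantization," arXiv:2502.17037.

[9] Z. Cheng and S. Chen, "Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling," arXiv:2606.11110.

[10] J. Zhu et al., "Line spectrum estimation and detection with few-bit ADCs: Theoretical analysis and generalized NOMP algorithm," arXiv:2307.00491.

[11] N. T. Thao and M. Vetterli, "Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[12] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[13] J. Rapp, R. M. A. Dawson, and V. K. Goyal, "Estimation from quantized Gaussian measurements: When and how to use dither," arXiv:1811.06856.

[14] P. Mayekar, A. T. Suresh, and H. Tyagi, "Wyner–Ziv estimators: Efficient distributed mean estimation with side information," arXiv:2011.12160.

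[15] P. Indyk and M. Kapralov, "Sample-optimal Fourier sampling in any constant dimension," in *Proc. FOCS*, 2014.

[16] T.-J. Shan, M. Wax, and T. Kailath, "On spatial smoothing for direction-of-arrival estimation of coherent signals," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 33, 1985.

[17] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, 1967.

[18] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[19] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[21] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[22] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
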